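# Choosing the Loss Level After Calibration: Sharp Limits for Conformal Loss-Controlling Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conformal loss-controlling prediction (CLCP) keeps the loss of a test object at or below a preset level $\alpha$ with probability at least $1-\delta$. This paper determines how far that guarantee extends when $\alpha$ is chosen together with the prediction set from $n$ calibration points. A user ranks pairs of a set parameter and a loss level, and takes the first pair that passes the CLCP test. The outcome is governed by one parameter of the ranking, its *corner number* $K$, which can equal $2$ even on arbitrarily fine grids. For exchangeable data, the worst-case failure probability is exactly $\min\{1,K\lfloor\delta(n+1)\rfloor/(n+1)\}$. For independent data, the worst excess over $\delta$ is asymptotic to $\sqrt{2\delta(1-\delta)\log K/n}+K/n$, capped at $1-\delta$. A look-ahead rule removes the second term. A lower bound that holds for every ranking and every procedure shows that this rule is optimal up to $O(n^{-1/2})$.

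## I. Introduction

A prediction set is useful when it is both small and reliable. Conformal prediction certifies reliability through coverage [2], and conformal risk control does so through an expected loss [3]. Wang, Wang, Ji, Yang and Li [1] introduced CLCP, which certifies the loss of the test object itself. For nested sets $C_\lambda$, a monotone loss $L$ and exchangeable data, their threshold $\lambda^*$ satisfies

$$P\big(L(Y_{n+1},C_{\lambda^*}(X_{n+1}))\le\alpha\big)\ge1-\delta. \tag{1}$$

Both levels must be preset. Yet the experiments in [1] display a trade-off between the loss level and the size of the sets, and a user who sees this trade-off will want to choose a point on it. For coverage [4] and monotone expected losses [5], such a choice costs only $O(n^{-1/2})$, because one confidence band covers all thresholds. This argument is unavailable for CLCP. The events $\{L(Y,C_\lambda(X))>\alpha\}$, indexed by both $\lambda$ and $\alpha$, can include arbitrarily many independent events.

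Three lines of work bear on the problem. The first uses union bounds. Selecting among $T$ candidates costs $O(\sqrt{\log T/n})$ [6]–[8], and this order is attained in the worst case [8]. Selecting among $M$ nested families costs $O(\sqrt{\log M/n})$ [9]. These bounds deteriorate without limit as the grids for $\lambda$ and $\alpha$ are refined.

The second line obtains validity by treating calibration and test points symmetrically during model selection [10], or from algorithmic stability [11]. The third is scenario optimization with discarded constraints [12]. It needs no grid, and gives a cost of $O(\sqrt{K\log n/n})$ for convex programs in $K$ variables.

We show that the right measure of complexity is the largest number $K$ of maximal elements in an initial segment of the user's ranking. It never exceeds $T$ or $M$, and can be arbitrarily smaller. To our knowledge, it has not been studied in this role. The contributions are as follows.

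- Under exchangeability, we find the exact worst-case failure probability for every ranking. Guarantee (1) survives if and only if $K=1$.
- Under independence, we find the worst excess failure probability with sharp constants. Besides a term of order $\sqrt{\log K/n}$, it contains a term $K/n$, and both are attained at once.
- For every ranking, we determine the best performance of any procedure to within $O(n^{-1/2})$. An optimal procedure needs order $\log K$ calibration points, whereas direct use of the CLCP test can need order $K$.

Section II reviews CLCP and defines the corner number. Section III states and proves the results. Section IV applies them to the losses of [1], and Section V concludes.

## II. Conformal Loss-Controlling Prediction and Preference Lists

Let $Z_i=(X_i,Y_i)$, where $Z_1,\dots,Z_n$ are the calibration data and $Z_{n+1}$ is the test point. For $z=(x,y)$, write $L_z(\lambda)=L(y,C_\lambda(x))\in[0,1]$. As in [1], this function is nonincreasing in $\lambda$.

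An *option* is a pair $o=(\lambda,\alpha)\in[0,1)^2$. Its *failure event* is $F(o)=\{z:L_z(\lambda)>\alpha\}$. Write $o\preceq o'$ if neither coordinate of $o$ exceeds that of $o'$. Then

$$o\preceq o'\ \Longrightarrow\ F(o')\subseteq F(o). \tag{2}$$

For an event $E$, let $N(E)$ be the number of calibration points in $E$. When the data are i.i.d., $\mu$ denotes their common law. Logarithms are natural.

### A. Conformal Loss-Controlling Prediction

Fix $\delta\in(1/(n+1),1)$ and put

$$k=\lfloor\delta(n+1)\rfloor-1 .$$

The $1-\delta$ quantile of $L_{Z_1}(\lambda),\dots,L_{Z_n}(\lambda),1$ is at most $\alpha$ exactly when $N(F(\lambda,\alpha))\le k$. We then call the option *certified*. For a preset $\alpha$, CLCP returns the smallest certified $\lambda$ on a finite grid.

### B. Preference Lists

A *preference list* is a sequence of distinct options $o_1,\dots,o_T$, best first. It may depend on the training data, but it is fixed before calibration. For example, it may order a grid by a cost that combines set size and loss level.

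We append a fallback $o_{T+1}$, the full prediction set, which lies above every option and never fails. This plays the role of condition (6) in [1]. Write $F_t=F(o_t)$. *Direct selection* returns $o_\tau$, where

$$\tau=\min\{t:N(F_t)\le k\}.$$

Its failure probability is $P(Z_{n+1}\in F_\tau)$.

**Definition 1.** The *corners at time $t$* are the maximal elements of $\{o_1,\dots,o_t\}$ under $\preceq$. The *corner number* $K$ of the list is the largest number of corners at any one time.

By (2),

$$s\le t\ \Longrightarrow\ F_s\supseteq F_c\ \text{ for some corner } o_c \text{ at time } t. \tag{3}$$

The next lemma shows that all our lower bounds can be realized with the field losses of [1].

**Lemma 1.** Suppose that distinct loss levels on the list differ by at least $1/d$, and let the loss be the missed fraction of $d$ grid cells. For every downward closed $\mathcal O\subseteq\{o_1,\dots,o_T\}$, some data point fails at exactly the options in $\mathcal O$.

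*Proof.* Put $\alpha^+=(\lfloor d\alpha\rfloor+1)/d$. For listed levels, $\alpha_t^+>\alpha_s$ holds exactly when $\alpha_t\ge\alpha_s$. Hence the nonincreasing function

$$h(\lambda)=\max\big(\{0\}\cup\{\alpha_t^+:o_t\in\mathcal O,\ \lambda_t\ge\lambda\}\big)$$

satisfies $h(\lambda_s)>\alpha_s$ exactly when $o_s\in\mathcal O$. Let cell $j$ be missed at precisely those listed thresholds where $h(\lambda)\ge j/d$. For the band $[-\lambda,\lambda]^d$, this is arranged by choosing the response in each cell. For the segmentation loss, take the whole grid as the label and choose the cell scores. ∎

We will use the following *corner construction*. Take a time with $K$ corners $c_1,\dots,c_K$. Given bits $\xi_1,\dots,\xi_K$, apply Lemma 1 to

$$\mathcal O=\{o:\xi_j=1\text{ for every } j\text{ with }c_j\preceq o\}.$$

The resulting point fails at $c_j$ exactly when $\xi_j=1$. It fails at every other option up to that time.

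## III. Selection of the Loss Level and Its Theoretical Analysis

We first analyze direct selection under exchangeability and under independence, and then turn to arbitrary procedures. The inequalities of Hoeffding, Chernoff, Bernstein and McDiarmid are used in their standard forms [13].

### A. Direct Selection With Exchangeable Data

**Theorem 1.** For every list with corner number $K$, the largest failure probability of direct selection over monotone losses and exchangeable data is

$$\min\Big\{1,\ \frac{K\lfloor\delta(n+1)\rfloor}{n+1}\Big\}.$$

In particular, it is at most $\delta$ if and only if $K=1$.

*Proof.* Fix the $n+1$ points, and let $V_t$ be the set of indices of points in $F_t$. Let $\tau_i$ be the choice made with point $i$ left out, and call $i$ bad if $i\in V_{\tau_i}$. By exchangeability, the upper bound follows if at most $K(k+1)$ indices are bad.

Let $t^*$ be the first time with $|V_{t^*}|\le k$. Then $\tau_i\le t^*$, and $\tau_i<t^*$ forces $|V_{\tau_i}|=k+1$. Let $\mathcal V$ be the family of distinct sets $V_t$ of size $k+1$ with $t<t^*$. Every bad index lies in $V_{t^*}$ or in a member of $\mathcal V$.

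By (3), each member of $\mathcal V$ contains $V_c$ for some corner $o_c$ at time $t^*-1$. Since $|V_c|\ge k+1$, it equals $V_c$. Thus $|\mathcal V|\le K$, and we are done if $V_{t^*}$ is contained in a member of $\mathcal V$.

Otherwise, none of the corners representing $\mathcal V$ lies below $o_{t^*}$, so all of them remain corners at time $t^*$. The option $o_{t^*}$ is a further corner, since an earlier option above it would contradict the choice of $t^*$. Hence $|\mathcal V|\le K-1$, and at most $(K-1)(k+1)+k$ indices are bad.

For the lower bound, choose index sets $V^1,\dots,V^K$ of size $k+1$ whose union has size $\min\{n+1,K(k+1)\}$. Use the corner construction to make point $i$ fail at $c_j$ exactly when $i\in V^j$, and present the points in uniformly random order.

If the test point belongs to $V^j$, then $c_j$ is certified, so the selected option comes no later than $c_j$. By (3), the selected option fails on at least $k+1$ points. At most $k$ of them are calibration points, so it fails on the test point.

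The last assertion follows because $2\lfloor y\rfloor>y$ for $y\ge1$. ∎

The case $K=1$ contains Theorem 1 of [1] and is a form of nested conformal prediction [14].

### B. Direct Selection With Independent Data

Let $W(n,K)$ be the supremum of the failure probability of direct selection over lists with corner number at most $K$, monotone losses and i.i.d. data. Put

$$\Delta=\sqrt{\frac{2\delta(1-\delta)\log(K+1)}{n}} .$$

**Theorem 2.** Fix $\delta\in(0,1)$ and let $n\to\infty$.

(a) Uniformly in $K\ge1$, we have $W(n,K)\le\delta+(1+o(1))(\Delta+K/n)$.

(b) If also $K\to\infty$, then

$$W(n,K)-\delta=(1+o(1))\min\{1-\delta,\ \Delta+K/n\}.$$

For (a), we show that $F_\tau$ contains one of polynomially many fixed events, and that few calibration points lie in the remainder. The next lemma bounds the probability of that remainder. Its counting method comes from random sampling in optimization [12], [15].

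We use the skew set-pair inequality of Frankl and Kalai [16]. It states that if $|V_i|\le a$, $|B_i|\le b$ and $V_i\cap B_i=\emptyset$ for $1\le i\le m$, and $V_i\cap B_j\ne\emptyset$ whenever $i<j$, then $m\le\binom{a+b}{b}$.

**Lemma 2.** For a fixed event $A$ and an integer $s\ge0$, let

$$U_{A,s}=n\mu(F_\tau\setminus A)\,\mathbb I\{A\subseteq F_\tau,\ N(F_\tau\setminus A)\le s\}.$$

For every integer $r\ge1$,

$$\mathbb E\,U_{A,s}^r\le\binom{K+s}{s}(K+s+r)^r .$$

*Proof.* Draw $n+r$ i.i.d. points. For a set $R$ of $r$ indices, let $\tau(R)$ be the choice made from the other $n$ points. Call $R$ bad if $A\subseteq F_{\tau(R)}$ and $F_{\tau(R)}\setminus A$ contains all points of $R$ and at most $s$ others. By symmetry,

$$\mathbb E\,U_{A,s}^r=n^r\,\frac{\mathbb E[\#\text{bad sets}]}{\binom{n+r}{r}}\le r!\,\mathbb E[\#\text{bad sets}].$$

For each value $t$ taken by $\tau(R)$ on bad sets, fix one such $R$. Let $V_t$ index the points in $F_t\setminus A$, so that $|V_t|\le r+s$.

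Among the points outside $R$, each corner at time $t-1$ has more than $k$ failures, while $o_t$ has at most $k$. Each such corner therefore fails on a point outside $F_t$. Choose one such point per corner, and let $B_t$ be the set of their indices.

Then $|B_t|\le K$ and $B_t\cap V_t=\emptyset$. The chosen points lie outside $A$, so (3) gives $B_t\cap V_{t'}\ne\emptyset$ for every earlier value $t'$. By the set-pair inequality, there are at most $\binom{K+r+s}{K}$ values of $t$. Each accounts for at most $\binom{r+s}{r}$ bad sets, because these are subsets of $V_t$. Therefore

$$\mathbb E\,U_{A,s}^r\le\frac{(K+r+s)!}{K!\,s!}\le\binom{K+s}{s}(K+s+r)^r. \qquad ∎$$

*Proof of Theorem 2(a).* We may assume $K\le n$. Write $D(E)=n\mu(E)-N(E)$, and let $\psi(u)=c_0(\sqrt{u\log n}+\log n)$. For a large enough absolute constant $c_0$, each fixed event $E$ satisfies

$$|D(E)|\le\psi\big(\min\{N(E),n\mu(E)\}\big) \tag{4}$$

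with probability at least $1-n^{-6}$. Indeed, Bernstein's inequality gives the bound in terms of $n\mu(E)$. Substituting $n\mu(E)\le N(E)+|D(E)|$ and solving gives the bound in terms of $N(E)$.

*Step 1: fixed families of events.* For an event $A$ and an integer $0\le u\le k$, let $t(A,u)$ be the first $t$ with

$$n\mu(F_t\setminus A)\le\max\{0,u-\psi(u)\}.$$

Let $\mathcal C(A,u)$ consist of the events $A\cup F_t$, where either $t=t(A,u)$ or $o_t$ is a corner at time $t(A,u)-1$. It has at most $K+1$ members. Put

$$\mathcal A_1=\mathcal C(\emptyset,k),\qquad \mathcal A_2=\bigcup_{A\in\mathcal A_1}\ \bigcup_{u=0}^{k}\mathcal C(A,u).$$

Consider all differences $C\setminus A$ with $A\in\{\emptyset\}\cup\mathcal A_1$ and $C\in\mathcal C(A,u)$ for some $u$. For large $n$ there are at most $n^4$ of them, and $|\mathcal A_2|\le n^4$. Let $G$ be the event that all these differences satisfy (4), and that those of probability zero contain no calibration point. Then $P(G^c)\le n^{-2}$.

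*Step 2: approximating $F_\tau$ from inside.* Work on $G$. Suppose that $A\in\{\emptyset\}\cup\mathcal A_1$ and $A\subseteq F_\tau$. Put $u=k-N(A)$ and $t=t(A,u)$. Either $F_t\setminus A$ has probability zero, or (4) gives $N(F_t\setminus A)\le u-\psi(u)+\psi(u)$. In both cases $o_t$ is certified, so $\tau\le t$.

If $\tau=t$, let $C=F_\tau$. If $\tau<t$, use (3) to choose a corner $o_c$ at time $t-1$ with $F_c\subseteq F_\tau$, and let $C=A\cup F_c$. In both cases $C\in\mathcal C(A,u)$ and $C\subseteq F_\tau$. Hence $N(C\setminus A)\le u$, and

$$|D(C\setminus A)|\le\psi(u). \tag{5}$$

If $\tau<t$, the definition of $t$ also gives $n\mu(C\setminus A)>u-\psi(u)$. Together with (5), this yields

$$0\le k-N(C)\le2\psi(u). \tag{6}$$

*Step 3: two applications of Step 2.* First take $A=\emptyset$. If $\tau=t(\emptyset,k)$, then $n\mu(F_\tau)\le k$. Otherwise we obtain $A_1\subseteq F_\tau$, which is the failure event of one of at most $K$ fixed corners. It satisfies

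$$k-N(A_1)\le2\psi(k),\qquad |n\mu(A_1)-k|\le3\psi(k).$$

Now take $A=A_1$, and set $s=\lceil2\psi(2\psi(k))\rceil=O(n^{1/4}\log^{3/4}n)$. We obtain $A_2\in\mathcal A_2$ with

$$A_1\subseteq A_2\subseteq F_\tau,\qquad D(A_2\setminus A_1)\le s,\qquad N(F_\tau\setminus A_2)\le s.$$

Moreover,

$$n\mu(F_\tau)=N(A_2)+D(A_1)+D(A_2\setminus A_1)+n\mu(F_\tau\setminus A_2).$$

Let $H_1$ be the maximum of $0$ and the values $D(A)$, where $A$ ranges over those fixed corner events with $|n\mu(A)-k|\le3\psi(k)$. Let $H_2=\max_{A\in\mathcal A_2}U_{A,s}$. In all cases, on $G$,

$$n\mu(F_\tau)\le k+H_1+s+H_2. \tag{7}$$

*Step 4: expectations.* Each $D(A)$ appearing in $H_1$ has variance at most $v=(1+o(1))n\delta(1-\delta)$. The maximal form of Bernstein's inequality [13, Cor. 2.6] gives

$$\mathbb EH_1\le\sqrt{2v\log(K+1)}+\log(K+1)=(1+o(1))\,n\Delta .$$

Take $r=\lceil n^{1/3}\rceil$. Since $\binom{K+s}{s}\le(n+1)^s$ and $s\log n=o(r)$, Jensen's inequality and Lemma 2 give

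$$\mathbb EH_2\le\big(n^4(n+1)^s\big)^{1/r}(K+s+r)=(1+o(1))K+O(n^{1/3}).$$

The failure probability is $\mathbb E\mu(F_\tau)$. The result follows from (7), because $k\le\delta n$, $P(G^c)\le n^{-2}$ and $n^{1/3}=o(n\Delta)$. ∎

*Proof of Theorem 2(b).* Only the lower bound remains. Since $W$ is nondecreasing in $K$, we may assume $K\le n-k$. Put $K_1=\lceil K/\log K\rceil$ and $K_2=K-K_1$, and let $M$ be a large integer.

*The list.* Form a tree whose nodes are the sets $S\subseteq\{1,\dots,M\}$ with $\max S-|S|\le K_2-1$, where $\max\emptyset=0$. Thus $S$ skips at most $K_2-1$ integers below its maximum. The parent of a nonempty $S$ is $S\setminus\{\max S\}$, and children are ordered by the added element.

Place $K_1+1$ copies of this tree side by side, and denote the $T$ nodes by $(j,S)$. List them in postorder, and give node $w$ the option

$$\lambda_w=\frac{\operatorname{post}(w)-1}{T},\qquad \alpha_w=1-\frac{\operatorname{pre}(w)}{T}.$$

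Here $\operatorname{post}$ and $\operatorname{pre}$ are the postorder and preorder positions. One option lies above another exactly when its node is an ancestor of the other.

At the time of $(j,S)$, the corners are that node, the earlier roots, and the left siblings of nonroot nodes on its path. There is one such sibling for each integer skipped by $S$. The corner number is therefore at most $1+K_1+(K_2-1)=K$.

*The distribution.* Fix $\varepsilon\in(0,1)$ and put $p=\delta+(1-\varepsilon)\Delta$. A data point consists of independent Bernoulli($p$) bits $\xi_1,\dots,\xi_{K_1}$, the constant $\xi_{K_1+1}=0$, and an independent uniform mark $J\in\{1,\dots,M\}$. It fails at $(j,S)$ when $\xi_j=1$ or $J\in S$. These failures form a downward closed set, so Lemma 1 applies.

*The selected option.* Ancestors of certified nodes are certified. Direct selection therefore starts at the first certified root $j$ and repeatedly moves to the first certified child.

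Condition on all calibration bits, and let $k-u$ be the number of calibration points with $\xi_j=1$. The other $n-k+u$ points have independent uniform marks, with order statistics $J_{(1)},J_{(2)},\dots$. These marks are distinct with probability tending to one as $M\to\infty$.

In that case the descent adds $1,2,3,\dots$ to $S$, skips $J_{(u+1)},J_{(u+2)},\dots$, and stops at the $K_2$th skip. Hence $|S|=J_{(u+K_2)}-K_2$, and as $M\to\infty$ the conditional mean of $|S|/M$ tends to

$$\frac{u+K_2}{n-k+u+1}\ \ge\ \frac{K_2}{n-k+1}.$$

If $j\le K_1$, the limiting conditional failure probability is at least

$$p+\frac{(1-p)K_2}{n-k+1}=\delta+(1-\varepsilon)\Delta+(1+o(1))\frac Kn .$$

If $j=K_1+1$, then $u=k$, and it equals

$$\frac{k+K_2}{n+1}=\delta+(1+o(1))\frac Kn. \tag{8}$$

It remains to show that $P(j\le K_1)\to1$. The value $k$ lies $(1-\varepsilon+o(1))\sqrt{2\log K}$ standard deviations below the mean of $\operatorname{Bin}(n,p)$. This is $O(\sqrt{\log n})$, so the normal approximation to binomial tails gives

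$$P(\operatorname{Bin}(n,p)\le k)=K^{-(1-\varepsilon)^2+o(1)}.$$

The first $K_1=K^{1-o(1)}$ roots are certified independently, so one of them is certified with probability tending to one. Letting $\varepsilon\to0$ completes the proof. ∎

With only the last tree and $K_2=K$, the computation in (8) gives failure probability $(k+K)/(n+1)$ whenever $K\le n-k$. Thus direct selection can require $n$ of order $K/\delta$, even if its nominal level is lowered until $k=0$.

### C. An Optimal Procedure

Let $\operatorname{kl}(x,y)$ be the relative entropy of Bernoulli($x$) with respect to Bernoulli($y$). For $\beta\in(0,1/2)$, put

$$q=\min\{x\in[0,\delta]:n\operatorname{kl}(x,\delta)\le\log K\},\qquad \eta=\sqrt{\frac{\log(4/\beta)}{2n}}.$$

The following rule finds an acceptable option, then keeps replacing it by safer options until the list passes a slightly stricter test.

> **Algorithm 1: Look-ahead selection** (for $q\ge4\eta$)
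>
> 1. Let $\tau'$ be the first $t$ with $N(F_t)/n\le q-\eta$.
> 2. Let $\sigma$ be the first $t$ with $N(F_t)/n\le q-3\eta$.
> 3. Set $j=\tau'$. For $t=\tau'+1,\dots,\sigma$, replace $j$ by $t$ if $o_j\preceq o_t$.
> 4. Return $o_j$.

As in chance-constrained optimization [17], we compare a procedure with an oracle that knows $\mu$ and works at a stricter level.

**Definition 2.** For $\delta_0\le\delta$, let $t^\circ$ be the first $t$ with $\mu(F_t)\le\delta_0$. An output $o_{\hat t}$ *succeeds at $(\delta_0,\delta)$* if $\mu(F_{\hat t})\le\delta$ and $\hat t\le t^\circ$.

**Theorem 3.** For i.i.d. data and every list with corner number $K$, the following hold.

(a) If $0\le\delta_0\le q-4\eta$, then Algorithm 1 succeeds with probability at least $1-\beta$ under every distribution.

(b) If $q+2\eta\le\delta_0\le\delta$, then every procedure, including a randomized one, succeeds with probability less than $\beta$ under some distribution.

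*Proof.* On $[0,\delta]$, the function $\operatorname{kl}(\cdot,\delta)$ is decreasing and has second derivative at least $4$. Hence

$$\operatorname{kl}(x-\eta,\delta)\ge\operatorname{kl}(x,\delta)+2\eta^2\qquad(\eta\le x\le\delta). \tag{9}$$

(a) At each time $t\in[\tau',\sigma]$, the option held by the algorithm is a corner at time $t$. This holds at $\tau'$, because an earlier option above $o_{\tau'}$ would have passed the first test. Later, a new option either lies above the held corner and is itself maximal, or leaves the held corner maximal.

Let $g(t)=\min_{s\le t}N(F_s)/n$, and let $t_0$ be the first time with $\mathbb Eg(t_0)\le q-2\eta$. This time is deterministic. Each of the following statements fails with probability at most $e^{-2n\eta^2}=\beta/4$.

1. $g(t_0)\le q-\eta$.
2. Either $t_0=1$ or $g(t_0-1)>q-3\eta$.
3. $N(F_{t^\circ})/n\le q-3\eta$.
4. Every corner $o_c$ at time $t_0$ with $\mu(F_c)>\delta$ has $N(F_c)/n>q-\eta$.

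Statements 1 and 2 follow from McDiarmid's inequality, since changing one point changes $g(t)$ by at most $1/n$. Statement 3 follows from Hoeffding's inequality. For statement 4, the Chernoff and union bounds give probability at most $Ke^{-n\operatorname{kl}(q-\eta,\delta)}$. Now use (9) and the identity $n\operatorname{kl}(q,\delta)=\log K$, which holds because $q>0$.

When all four hold, $\tau'\le t_0\le\sigma\le t^\circ$. The option held at time $t_0$ is a corner at or above $o_{\tau'}$, so its failure frequency is at most $q-\eta$. By statement 4, its failure probability is at most $\delta$. The output lies at or above it and has index at most $\sigma$, so it succeeds.

(b) By (9) and continuity, we can choose $p>\delta$ with

$$e^{n\operatorname{kl}(q+\eta,p)}<2Ke^{-2n\eta^2}=K\beta/2 .$$

Use the corner construction with independent bits. Under $P_0$, every bit has mean $p$. Under $P_j$, bit $j$ has mean $\delta_0$ instead. Under $P_j$ the oracle chooses $c_j$, and every earlier option fails with probability at least $p$. Success therefore means returning $c_j$.

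Choose $j$ with $P_0(\text{output}=c_j)\le1/K$, and let $\bar\xi$ be the calibration mean of bit $j$. The likelihood ratio of the calibration bits is

$$\frac{dP_j}{dP_0}=\exp\big(n\operatorname{kl}(\bar\xi,p)-n\operatorname{kl}(\bar\xi,\delta_0)\big).$$

It decreases in $\bar\xi$, so it is less than $K\beta/2$ when $\bar\xi\ge q+\eta$. Since $\delta_0\ge q+2\eta$, Hoeffding's inequality gives

$$P_j(\text{output}=c_j)\le P_j(\bar\xi<q+\eta)+\beta/2\le3\beta/4. \qquad ∎$$

Independent coordinates and a change of measure are standard tools for lower bounds; compare the construction in [8]. The new point is that part (a) matches this bound for every list, whatever its length.

For fixed $\delta$ and $\beta$, two consequences follow.

- If $K\to\infty$ and $\log K=o(n)$, the smallest attainable gap $\delta-\delta_0$ is $(1+o(1))\Delta$.
- For fixed $0<\delta_0<\delta$ and $K\to\infty$, the least sufficient calibration size is $(1+o(1))\log K/\operatorname{kl}(\delta_0,\delta)$.

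The same construction also limits procedures that promise only the marginal guarantee (1).

**Corollary 1.** Suppose that a procedure has failure probability at most $\delta$ under every i.i.d. law. For each $p\in(\delta,1)$, there is a law under which some listed option never fails, but the procedure returns that option or an earlier one with probability at most

$$\frac{\delta}{p}+\frac{(1-p)^{-n}}{K}.$$

*Proof.* Use $P_0$ and $P_j$ as above with this $p$ and $\delta_0=0$. The likelihood ratio is at most $(1-p)^{-n}$, so $P_j(\text{output}=c_j)\le(1-p)^{-n}/K$ for some $j$. Every option before $c_j$ fails with probability at least $p$. Such options can therefore be returned with total probability at most $\delta/p$. ∎

For fixed $n$, the bound tends to $\delta$ as $K\to\infty$ and then $p\to1$. That value is achieved without data, by returning $o_1$ with probability $\delta$ and the fallback otherwise.

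Finally, the factor $K$ in Theorem 1 can be avoided under exchangeability alone. Let $n\ge2$ and put

$$m=\Big\lfloor\frac{n+1}{3}\Big\rfloor,\qquad \rho=\sqrt{\frac{1+\log(K+1)}{2m}},\qquad a=\delta-4\rho.$$

**Proposition 1.** Suppose that $a\ge0$. Let $\tau''$ be the index of the first option with failure frequency at most $a$ on the first $m$ calibration points. Return the corner at time $\tau''$ with the fewest failures on the next $m$ points. For exchangeable data, the failure probability is at most $\delta$.

*Proof.* Form a third block from the test point and $m-1$ unused calibration points. Let $f_2$ and $f_3$ be the failure frequencies of the output on blocks 2 and 3. The failure probability equals $\mathbb Ef_3$. Hoeffding's tail and exponential-moment bounds also hold for sampling without replacement [18].

Condition on the unordered union of blocks 1 and 2. For $x>0$, let $t_x$ be the index of the first option with pooled failure frequency at most $a+x$. If $\tau''<t_x$, then by (3) some corner at time $t_x-1$ has frequency at most $a$ on block 1. This has probability at most $Ke^{-2mx^2}$.

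If $\tau''\ge t_x$, then $f_2$ is at most the failure frequency of $o_{t_x}$ on block 2. Hence

$$P(f_2>a+2x)\le(K+1)e^{-2mx^2}.$$

Integration gives $\mathbb E(f_2-a)_+^2\le4\rho^2$, so $\mathbb Ef_2\le a+2\rho$.

Next condition on block 1 and the unordered union of blocks 2 and 3. The candidate corners are now fixed. For each of them, the difference between the two block frequencies is twice a deviation from the pooled frequency. The expected maximum of these differences is at most $2\sqrt{\log K/(2m)}\le2\rho$. Thus $\mathbb Ef_3\le a+4\rho=\delta$. ∎

For i.i.d. data, Hoeffding's inequality shows that this output is no later than the oracle's choice at level $a-x\ge0$, with probability at least $1-e^{-2mx^2}$.

## IV. Examples

The experiments in [1] preset $\alpha$, so their guarantee is unaffected. The examples below show what can happen in the same settings when $\alpha$ is tuned. They are calculations rather than experiments.

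### A. Classification With a Class-Varying Loss

Let $L(y,C)=L_y\,\mathbb I\{y\notin C\}$, and suppose that $K(k+1)\le n+1$. Write the $K$ corners as $(\lambda_j,\alpha_j)$, and give class $j$ a weight just above $\alpha_j$. A point of class $j$ whose label enters the set just after threshold $\lambda_j$ fails at corner $j$ and at no other corner.

The lower bound in Theorem 1 uses only the failure pattern at the corners, so this loss attains it. Under exchangeability, choosing between just two loss levels can double the failure probability.

### B. Field Forecasting With a Size Budget

Suppose that a forecaster wants the smallest loss level attainable with $\lambda\le\bar\lambda$. If the forecaster issues $C_{\bar\lambda}$, the list is a chain. Then $K=1$, and (1) holds without correction.

Suppose instead that the forecaster then shrinks the set to the CLCP threshold for the chosen level. The list now orders the whole grid, first by $\alpha$ and then by $\lambda$. Its corners are among the current option and the last option of the preceding level, so $K=2$.

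A $d\times d$ grid contains $d$ incomparable options, whose failures can be independent by Lemma 1. There is consequently no uniform convergence bound independent of $d$. Nevertheless, Theorem 2 bounds the excess failure probability for i.i.d. data by $O(n^{-1/2})$, for every $d$.

### C. Field Forecasting With a Linear Cost

Take the band $[-\lambda,\lambda]^d$, and rank the grid $\{0,1/d,\dots,(d-1)/d\}^2$ by $\lambda+\alpha$. The options of cost at most $(d-1)/d$ have $d$ corners, so $K=d$.

With independent Bernoulli($p$) bits in the corner construction, direct selection fails with probability at least

$$p\Big[1-\big(1-P(\operatorname{Bin}(n,p)\le k)\big)^d\Big].$$

For every $n$, the worst case therefore tends to one as $d\to\infty$.

The effect is already visible at $d=729$ and $n=192$, sizes that occur in [1]. For $\delta=0.1$ we have $k=18$, and $P(\operatorname{Bin}(192,0.16)\le18)>0.005$. With $p=0.16$, the failure probability exceeds $0.15$.

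## V. Conclusion

The cost of choosing the loss level after calibration is governed by the corner number of the user's preferences. Direct selection retains the CLCP guarantee exactly when there is one corner. With $K$ corners, its worst-case failure probability is multiplied by $K$ under exchangeability. Under independence, it can rise by about $\sqrt{2\delta(1-\delta)\log K/n}+K/n$. Look-ahead selection removes the second term, and no procedure can remove the first in the sense of Definition 2.

The upper bounds use only property (2), so they apply to any partially ordered family of predictors with monotone failure events. We have not determined the exact constant in Theorem 2 for fixed $K$, and we do not treat rankings that are revised after calibration.
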